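# Efficiency and Minimum Guarantees in Online Resource Allocation without Gradients or Independence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Ye, Lin and Lui gave an online allocation framework with regret $O(T^{\max\{\epsilon,1-\epsilon\}})$ and minimum guarantee violation $O(T^{1-\epsilon/2})$. Later work reduced both to $\tilde O(\sqrt T)$ without Slater's condition. These results use gradient feedback and i.i.d. constraints. We remove both requirements.

Our operator sees one noisy value of each function per slot, at the allocation it actually used. The losses and the $M$ constraints are bounded, Lipschitz and convex, and an adaptive adversary may choose them. The benchmark is any fixed allocation whose total violation of each constraint, on every time window, is at most a given tolerance $B$. If such an allocation exists, then for $N$ nodes and a known horizon we obtain, with high probability, regret $\tilde O(N^{5/2}\sqrt T)$ and violation $\tilde O(M(N^{5/2}\sqrt T+B\sqrt N))$. The i.i.d. model corresponds to $B=\tilde O(\sqrt T)$. For fixed $N$, the dependence on $T$ and $B$ is optimal up to logarithms. The result is information-theoretic: the algorithm is not computationally efficient.

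**KEYWORDS:** online resource allocation, long-term constraints, bandit convex optimization

## 1 INTRODUCTION

### 1.1 Background and Motivation

*1.1.1 Efficiency & Minimum Guarantees.* A network operator repeatedly divides a resource among $N$ nodes before it knows the demand. It wants its loss to be close to that of the best fixed allocation, and it must meet service requirements in the long run.

Wang et al. [1] approach this problem with weighted alpha-fair allocations [2]. Their Theorem 1 gives regret $O(T^{\max\{\epsilon,1-\epsilon\}})$ and violation $O(T^{1-\epsilon/2})$ for $\epsilon\in(0,1)$. No choice of $\epsilon$ brings both exponents below $2/3$. For i.i.d. constraints, Yu, Lee and Lee [5] have since obtained $O(\sqrt T)$ and $O(\sqrt T\log T)$. Neither result needs Slater's condition, that is, a strictly feasible allocation.

*1.1.2 Limited Feedback.* Both results assume that every slot reveals the gradients of the loss and of all constraints. An operator can measure the delay or energy use of its current configuration. It often cannot tell how those quantities would have changed under another configuration in the same slot.

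**QUESTION 1.** *Are $\tilde O(\sqrt T)$ regret and violation attainable, without Slater's condition, from one measured value of each function per slot?*

*1.1.3 Dependent Demand.* Both results also assume that the constraints are independent across slots, whereas traffic can be periodic or correlated over long periods. Some restriction is needed, because a benchmark that is feasible only in total cannot be matched in general [8]. A natural restriction is that the benchmark has bounded bursts of violation, as in network calculus [11].

**QUESTION 2.** *With this limited feedback, can bounded bursts replace independence, even though the benchmark's bursts are not observed?*

### 1.2 Main Results and Key Contributions

We answer both questions positively for bounded Lipschitz convex functions, a known horizon and a given burst tolerance $B$.

- *Square-root bounds from measured values.* If some fixed allocation has bursts at most $B$, we obtain regret $\tilde O(N^{5/2}\sqrt T)$ against all such allocations, and violation $\tilde O(M(N^{5/2}\sqrt T+B\sqrt N))$ (Theorem 1). The regret bound does not depend on $B$. Up to logarithms, it equals Lattimore's bound for convex bandits with no constraints [17].
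- *Stronger form of guarantee.* The bounds hold with high probability against an adaptive environment. The violation bound controls the peak backlog, so an early surplus cannot hide a later deficit.
- *The original model.* For i.i.d. constraints, both bounds are $\tilde O(\sqrt T)$ for fixed $N$ and $M$ (Corollary 1). The best earlier rate that we know for general convex functions, with one-point feedback and without Slater's condition, is $\tilde O(T^{3/4})$.
- *Optimality.* For fixed $N$ and $B\le T$, the joint rate $\sqrt T+B$ is optimal up to logarithms (Theorem 2).

The notation $\tilde O$ hides powers of logarithms of $T$, $N$, $M$ and the inverse failure probability. When gradients are available and the constraints are i.i.d., the algorithm of [5] remains preferable in running time, logarithmic factors and dependence on $N$.

Section 2 discusses earlier work, and Section 3 gives the model. Section 4 develops the framework. Section 5 gives applications and lower bounds, and Section 6 concludes. The main proofs are in the appendices.

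## 2 LITERATURE REVIEW

Table 1 lists the closest results.

**Table 1: Rates without Slater's condition (logarithms, $N$ and $M$ omitted)**

| Work | Feedback | Benchmark is feasible | Regret | Violation |
|---|---|---|---|---|
| [1] | gradients | in mean, i.i.d. | $T^{\max\{\epsilon,1-\epsilon\}}$ | $T^{1-\epsilon/2}$ |
| [5] | gradients | in mean, i.i.d. | $\sqrt T$ | $\sqrt T$ |
| [6], [7] | exact or noisy gradients | in every slot | $\sqrt T$ | $\sqrt T$ |
| [9] | gradients | on windows of length $k$ | $\sqrt T+kT/V$ | $\sqrt{VT}$, $V$ tunable |
| [13] | one point | in every slot | $T^{3/4}$ | $T^{7/8}$ |
| [14], with a convex bandit subroutine | one point | in mean, i.i.d. | $T^{3/4}$ | $T^{3/4}$ |
| This paper | one noisy point | up to bursts of size $B$ | $\sqrt T$ | $\sqrt T+B$ |

The violation metrics differ. In particular, [6] and [13] sum the positive parts of the per-slot violations, which we do not bound.

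### 2.1 Online Allocation with Gradient Feedback

For i.i.d. constraints, square-root bounds were obtained under Slater's condition [3], then under bounded multipliers [4], and finally without either [5]. Sinha and Vaze [6] treat adversarial constraints with a benchmark that is feasible in every slot. Aggarwal [7] allows noisy values and gradients with that benchmark.

Liakopoulos et al. [9] require feasibility only on windows of a fixed length. Liang and Modiano [10] restrict an adversarial network through the backlog of a reference policy. Relaxed feasibility is also studied in [6], for problems without losses.

### 2.2 Learning from Function Values

Without constraints, Bubeck and Eldan [16] proved that $\tilde O(\sqrt T)$ regret is attainable from one value per slot. Lattimore [17] improved the dependence on dimension. Both use the information-theoretic method of Russo and Van Roy [18].

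With stochastic constraints, Kim and Lee [12] use two-point feedback and Slater's condition. The reduction of Castiglioni et al. [14] accepts bandit subroutines, and gives $\tilde O(\sqrt T)$ with Slater's condition and $\tilde O(T^{3/4})$ without it. For finitely many actions, Bernasconi et al. [15] obtain square-root bounds without that condition.

### 2.3 Proposed Framework in This Paper

Several ingredients come from earlier work. Lemma 1 is a variant of exploration by optimization [19], and is closest to the high-probability version of Foster et al. [20]. The geometric fact about convex functions that it needs is Lattimore's [17]. Optimistically biased estimates go back to [21]. Virtual queues are standard [3], and exponentially increasing penalties are used in [5, 6].

Our contribution is to run an estimated backlog for every candidate allocation and to couple these backlogs to the operator's own backlog in one potential. This potential never increases within an epoch, whatever the observations are.

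## 3 SYSTEM MODEL

### 3.1 Online Allocation Problem

There are $N\ge2$ nodes, $M\ge1$ requirements and $T\ge2$ slots. We normalize the total resource to one, so allocations lie in
$$\mathcal X=\Big\{x\in\mathbb R_+^N:\sum_n x_n=1\Big\}.$$
Each slot $t$ has three steps.

1. The environment chooses a loss $f_t$ and constraints $g_{t,1},\dots,g_{t,M}$. It may use the entire history. Write $h_{t,0}=f_t$ and $h_{t,m}=g_{t,m}$.
2. Without seeing these functions, the operator draws $x_t\in\mathcal X$ using fresh randomness.
3. For each $j=0,\dots,M$, the operator receives a reading in $[-1,1]$. Its conditional mean, given the history and steps 1 and 2, is $h_{t,j}(x_t)$.

Exact readings are a special case, and the readings of one slot may be correlated. By unbiased random rounding, we replace each reading by a sign $y_{t,j}\in\{-1,+1\}$ with the same conditional mean.

### 3.2 Offline Benchmark

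A *window* is a nonempty set of consecutive slots.

**Definition 1.** *For $B\ge0$, the benchmark set is*
$$\mathcal X_B=\Big\{u\in\mathcal X:\ \sum_{t\in I}g_{t,m}(u)\le B\ \text{ for all windows } I \text{ and all } m\Big\}.$$

This set is defined on the realized sequence. The set $\mathcal X_0$ consists of the allocations that are feasible in every slot. If $|g_{t,m}|\le 1$, an allocation that is feasible on every window of length $k$ belongs to $\mathcal X_k$.

### 3.3 Problem Formulation

We measure efficiency loss and minimum guarantee violation by
$$Reg_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad 
Vio_T=\max_{t\le T}\sum_{m=1}^M\ \max_{0\le i\le t}\sum_{k=i+1}^t g_{k,m}(x_k).$$
Thus $Vio_T$ is the peak total backlog. It is at least $\sum_m[\sum_t g_{t,m}(x_t)]^+$, whose expectation is the metric of [1].

## 4 SHADOW-BACKLOG FRAMEWORK

Let $\mathcal H_{\rm cvx}$ be the set of convex functions $h:\mathcal X\to[-1,1]$ that are $1$-Lipschitz in the $\ell_1$ norm.

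**Assumption 1.** *All $h_{t,j}$ belong to a known set $\mathcal H\subseteq\mathcal H_{\rm cvx}$ that is convex and closed in the supremum norm.*

For $\mathcal H=\mathcal H_{\rm cvx}$, this is the rescaled Assumption 1 of [1] together with a bound on function values. A smaller class expresses prior knowledge. The class enters the bounds through one number.

**Definition 2.** *A number $\Gamma\ge1$ is an exploration constant for $\mathcal H$ if, for every finitely supported random $h\in\mathcal H$ with mean $\bar h$, some distribution $p$ on $\mathcal X$ satisfies*
$$\mathbb E_{x\sim p}\,\bar h(x)-\mathbb E\min_{\mathcal X}h\ \le\ \frac1T+\sqrt{\Gamma\,\mathbb E_{x\sim p}\operatorname{Var}_h\big(h(x)\big)}.\tag{1}$$

**Proposition 1** (from [17] and [18]). *(a) The class $\mathcal H_{\rm cvx}$ has an exploration constant $\Gamma=\tilde O(N^4)$. (b) If $\mathcal H$ lies in a linear space of dimension $d\ge 1$, one can take $\Gamma=d$.*

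### 4.1 Core Idea

A primal-dual analysis produces the term $\sum_t\lambda_t g_t(u)$, where $\lambda_t$ is the violation price and $u$ is the benchmark. Independence makes its expectation nonpositive. Without independence, a burst of the benchmark can raise the price and then be charged at that price.

We therefore base the price on the difference between the operator's backlog and a weighted average of the backlogs of candidate benchmarks. Those backlogs are not observed, so two further steps are needed.

- **Exploration.** One randomized allocation gives each candidate a score for each of the $M+1$ functions. The scores yield optimistic estimates of the candidate's constraint values, and these estimates drive its *shadow backlog*.
- **Exploitation.** Candidates receive exponential weights. Changing the weights also moves the average shadow backlog. Since shadow backlogs are capped, the entropy regularizer can pay for this movement.

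### 4.2 Framework Design

The candidates are the points of the grid $\mathcal V=\{v\in\mathcal X:NTv\in\mathbb Z^N\}$. Their number satisfies $K=|\mathcal V|\le(e(T+1))^N$. By coordinatewise rounding, every allocation is within $\ell_1$ distance $1/T$ of a candidate.

For a failure probability $\delta\in(0,1)$, set
$$\ell=\ln\frac{4K(M+1)T^2}{\delta},\qquad \gamma=\sqrt{\frac{\Gamma T}{\ell}},\qquad \rho=\frac2T+\frac{5\Gamma}{\gamma},$$
$$C=B+1+16\gamma\ln T,\qquad L=(C+2\gamma)\sqrt\ell,\qquad W=16\gamma\ell+2L.$$
Note that $\ell=O(N\ln T+\ln(M/\delta))$ and $\gamma\ell=\sqrt{\Gamma T\ell}$.

If $\gamma<1$, then $\sqrt{\Gamma T\ell}>T$ and any policy satisfies Theorem 1 below. We therefore assume $\gamma\ge1$.

For vectors indexed by $\mathcal V$, we write $\langle w,s\rangle=\sum_v w(v)s(v)$, and other operations are coordinatewise.

*4.2.1 Randomized Allocation.* For a distribution $w$ on $\mathcal V$, define the admissible score vectors by
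$$\mathcal S_w=\big\{s\in[-1,1]^{\mathcal V}:\ \langle w,s+s^2/4\rangle\le0\big\}.$$

**Lemma 1.** *For every $w$, there is a finitely supported distribution $P_w$ on triples $(x,s^{+1},s^{-1})\in\mathcal X\times\mathcal S_w^2$ with the following property. Let $h\in\mathcal H$ and $v\in\mathcal V$. Draw a triple from $P_w$, and then a sign $y$ with conditional mean $h(x)$. Then*
$$\mathbb E\Big[h(x)-h(v)-\gamma\Big(s^y(v)-\tfrac14s^y(v)^2\Big)\Big]\le\frac2T+\frac{4\Gamma}\gamma.\tag{2}$$

In slot $t$, the operator draws one triple and allocates $x_t=x$. It then sets $s_{t,j}=s^{y_{t,j}}$ for $j=0,\dots,M$. Since $P_w$ does not depend on $h$, the same draw serves all the functions.

*4.2.2 Shadow Backlog.* The operator keeps its own queues $Q_m$. For each candidate it also keeps shadow backlogs $b_m(v)\in[0,C]$ and a merit $S(v)$. Define
$$\hat g_{t,m}=y_{t,m}-\rho-\gamma s_{t,m},\qquad \tilde b_m=[b_m+\hat g_{t,m}]^+,\qquad o_{t,m}=[\tilde b_m-C]^+.$$
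Here $o_{t,m}(v)$ is the overflow of candidate $v$. With the current penalty scale $\Lambda$, the updates are
$$Q_m'=[Q_m+y_{t,m}-\rho]^+,\qquad b_m'=\tilde b_m-o_{t,m},\qquad S'=S+\gamma s_{t,0}-\Lambda\sum_m o_{t,m}.\tag{3}$$

*4.2.3 Merit-Based Weight.* Let
$$\varphi(a)=\max_{0\le\lambda\le1}\big(\lambda a-L\lambda^2/2\big).$$
This function is nonnegative, vanishes for $a\le0$, and satisfies $\varphi(a)\ge a-L/2$. Its derivative lies in $[0,1]$ and is $1/L$-Lipschitz.

Let $\pi$ be uniform on $\mathcal V$, and put
$$\alpha=8\gamma(1+\Lambda M)+\frac{\Lambda ML}{2\ell}.$$
The operator chooses $w$ to maximize, over distributions $z$ on $\mathcal V$, the potential
$$\Psi(z)=\langle z,S\rangle+\Lambda\sum_m\varphi\big(Q_m-\langle z,b_m\rangle\big)-\alpha\,\mathrm{KL}(z\|\pi).\tag{4}$$
A maximizer exists by compactness. It has full support, because the entropy has infinite slope at the boundary and the other terms are continuously differentiable. The first-order condition is therefore
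$$w(v)\propto\exp\Big(\frac{S(v)-\Lambda\sum_m\lambda_m b_m(v)}{\alpha}\Big),\qquad \lambda_m=\varphi'\big(Q_m-\langle w,b_m\rangle\big).\tag{5}$$

*4.2.4 Violation Penalty.* Time is divided into epochs. An epoch ends when $\|Q\|_1\ge4MW$, and the penalty scale then doubles.

> **Algorithm 1: Shadow-Backlog Framework**
>
> **Input:** $N,M,T,B,\delta,\mathcal H,\Gamma$.
>
> Initialize $Q,b,S$ to zero and $\Lambda=\Lambda_1:=16\gamma\ell/(MW)$.
>
> For $t=1,\dots,T$:
> 1. Compute a maximizer $w$ of (4).
> 2. Draw a triple from $P_w$ and use its allocation as $x_t$.
> 3. Obtain the signs $y_{t,j}$ and apply (3).
> 4. If $\|Q\|_1\ge4MW$, double $\Lambda$ and reset $Q$ and $S$ to zero. Keep $b$.

**Remark 1.** The $(\omega,a)$-fair allocation is $x_n\propto\omega_n^{1/a}$ [1, Proposition 1]. Thus (5) is a weighted alpha-fair division of probability among the candidates. The played allocation is also fair at any prescribed level $a_t>0$, with node weights $\omega_{t,n}=x_{t,n}^{a_t}$. This last property is formal, since it holds for every allocation, and we do not count it as an improvement.

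### 4.3 Performance Analysis

The analysis has a probabilistic part and a deterministic part. The first shows that the scores are optimistic and that benchmark allocations overflow little.

**Lemma 2.** *With probability at least $1-\delta$, the following hold for all windows $I$, all $j$ and all $m$:*
$$\sum_{t\in I}\big(y_{t,0}-f_t(v)-\rho\big)\le\gamma\sum_{t\in I}s_{t,0}(v)+8\gamma\ell\qquad\text{for all }v\in\mathcal V,\tag{6}$$
$$\sum_{t=1}^T o_{t,m}(v)\le8\gamma\ell\qquad\text{for all }v\in\mathcal V\cap\mathcal X_{B+1},\tag{7}$$
$$\sum_{t\in I}\big(h_{t,j}(x_t)-y_{t,j}\big)\le\sqrt{2T\ell}.\tag{8}$$

**Lemma 3.** *For all observed signs, the update (3) does not increase $\max_z\Psi(z)$.*

Together, the lemmas give the key inequality. On the event of Lemma 2, for every $v\in\mathcal V\cap\mathcal X_{B+1}$ and every epoch $I$ with scale $\Lambda$ and final queue vector $Q$,
$$\sum_{t\in I}\big(y_{t,0}-f_t(v)-\rho\big)\le\Lambda\big(2MW-\|Q\|_1\big).\tag{9}$$
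An epoch that ends with a large backlog thus gains enough efficiency to pay for the next doubling of the penalty.

**Theorem 1.** *Let Assumption 1 hold, and let $\Gamma$ be an exploration constant for $\mathcal H$. Run Algorithm 1 with any $B\ge0$. With probability at least $1-\delta$, if $\mathcal X_B\ne\emptyset$, then*
$$\max_{u\in\mathcal X_B}Reg_T(u)\le42\sqrt{\Gamma T\ell},$$
$$Vio_T\le6MW\log_2T.$$
*In particular, for general convex functions ($\mathcal H=\mathcal H_{\rm cvx}$),*
$$\max_{u\in\mathcal X_B}Reg_T(u)=\tilde O\big(N^{5/2}\sqrt T\big),\qquad Vio_T=\tilde O\Big(M\big(N^{5/2}\sqrt T+B\sqrt N\big)\Big).$$

**Remark 2.** For fixed $N$, any tolerance $B=O(\sqrt T)$ leaves both rates at $\tilde O(\sqrt T)$. For example, this covers benchmarks that are feasible on windows of length $\sqrt T$. For those, balancing the bounds of [9] gives $T^{5/6}$, even with gradients.

## 5 APPLICATIONS AND LOWER BOUNDS

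### 5.1 Stochastic Requirements

**Corollary 1.** *Let all functions lie in $\mathcal H_{\rm cvx}$. Suppose that a deterministic $x^\star\in\mathcal X$ and a known $\tau>0$ satisfy*
$$\Pr\Big(\sum_{t\in I}g_{t,m}(x^\star)>r\tau\Big)\le e^{-r^2/2}\quad\text{for all windows }I,\text{ all }m,\text{ and all }r>0.$$
*Then Algorithm 1, with $B=\tau\sqrt{2\ln(MT^3)}$ and $\delta=1/T$, satisfies*
$$\mathbb E\,Reg_T(x^\star)=\tilde O(N^{5/2}\sqrt T),\qquad \mathbb E\,Vio_T=\tilde O\big(M(N^{5/2}\sqrt T+\tau\sqrt N)\big).$$

*Proof.* A union bound gives $\Pr(x^\star\notin\mathcal X_B)\le1/T$. The bounds of Theorem 1 therefore apply outside an event of probability $2/T$. On that event, use $Reg_T\le2T$ and $Vio_T\le MT$. ∎

In the model of [1], with the loss sequence fixed in advance, Hoeffding's inequality gives $\tau=\sqrt T$. The same value works for a random permutation of a fixed list of constraints that $x^\star$ satisfies on average [22]. Long-range dependent constraints whose window sums are sub-Gaussian at scale $T^H$, with $1/2<H<1$, give violation $\tilde O(T^H)$ and regret $\tilde O(\sqrt T)$ for fixed $N$ and $M$.

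### 5.2 Scheduling and Caching

In the scheduling application of [1], all functions are affine on $\mathcal X$. In its caching application with known file sizes, the losses lie in the span of $N$ known functions. After normalization, Proposition 1(b) gives $\Gamma=N$ in both cases. The factor $N^{5/2}$ then becomes $N$.

### 5.3 Lower Bounds

**Theorem 2.** *Fix any randomized online policy. Each claim below holds on some deterministic sequence of affine functions in $\mathcal H_{\rm cvx}$.*

*(a) With noisy readings, there is a sequence with $\mathcal X_0\ne\emptyset$ on which $\mathbb E\,Vio_T\ge\frac M{16}\min\{T,\sqrt{NT}\}$. On another, with zero constraints, the expected regret is at least $\frac1{16}\min\{T,\sqrt{NT}\}$.*

*(b) Let $1\le B\le T/N^{3/2}$. Even if the functions are fully revealed after each slot, there is a sequence with $\mathcal X_B\ne\emptyset$ on which*
$$\mathbb E\Big[\max_{u\in\mathcal X_B}Reg_T(u)+Vio_T/M\Big]\ge B\sqrt N/64.$$

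Since $\mathcal X_B$ grows with $B$, Theorems 1 and 2 determine the joint rate in our model. For fixed $N$ and $0\le B\le T$, the best worst-case value of the larger of expected regret and $\mathbb E\,Vio_T/M$ is $\sqrt T+B$, up to logarithms.

## 6 CONCLUSION AND FUTURE WORK

For bounded Lipschitz convex functions, one noisy value of each function per slot suffices for $\tilde O(\sqrt T)$ regret and $\tilde O(\sqrt T+B)$ violation at fixed $N$ and $M$. The benchmark needs only to have bursts of at most the given tolerance $B$. Independence and strict feasibility are unnecessary.

Two questions remain open. Algorithm 1 uses an exponentially large grid and solves a zero-sum game in each slot, and we do not know a polynomial-time version. The optimal power of $N$ in the $\sqrt T$ term is also not determined.

## APPENDIX A: PROOFS FOR SECTION 4

### A.1 Proof of Proposition 1

(a) We use Lattimore's exploration theorem [17, Theorem 3] in the following form; see also [23, Section 6.1].

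> Let $\mathcal K\subset\mathbb R^d$ be a convex body containing a unit ball. Let $F:\mathcal K\to[0,1]$ be a finitely supported random function that is $n$-Lipschitz and $\mu$-strongly convex. Then some distribution $p$ on $\mathcal K$ satisfies
> $$\mathbb E_{k\sim p}\mathbb E F(k)-\mathbb E\min F\le \frac1n+\sqrt{\beta\,\mathbb E_{k\sim p}\operatorname{Var}F(k)},$$
> where $\beta\le d^4\,\mathrm{polylog}(n,d,\operatorname{diam}\mathcal K,1/\mu)$.

Identify $\mathcal X$ affinely with the regular simplex $\mathcal K\subset\mathbb R^{N-1}$ of inradius one centered at the origin. Its circumradius is $N-1$. Apply the theorem with $n=8T$ and $\mu=1/(4TN^2)$ to
$$F(k)=\frac{1+h(k)}4+\frac{\|k\|_2^2}{8TN^2}.$$
The quadratic term lies in $[0,1/(8T)]$ and does not affect variances. Multiplying the resulting inequality by four gives (1) with $\Gamma=\max\{1,\beta\}$.

(b) This is the trace argument of [18]. Suppose that $h=h_i$ with probability $\nu_i$. Let $x_i$ minimize $h_i$, and let $p$ choose $x_i$ with probability $\nu_i$. The matrix
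$$A_{ik}=\sqrt{\nu_i\nu_k}\,(\bar h-h_i)(x_k)$$
has rank at most $d$. Its trace is the left side of (1), and $\|A\|_F^2=\mathbb E_p\operatorname{Var}h(x)$. The claim follows from $\operatorname{tr}A\le\sqrt d\,\|A\|_F$. ∎

### A.2 Proof of Lemma 1

Consider a zero-sum game in which the minimizer chooses a triple and the maximizer chooses $(h,v)$. The payoff is
$$h(x)-h(v)-\gamma\sum_{y=\pm1}\frac{1+yh(x)}2\Big(s^y(v)-\tfrac14s^y(v)^2\Big).$$
Both strategy sets are compact, by the Arzelà–Ascoli theorem in the case of $\mathcal H$. The payoff is continuous. Choose finite nets such that rounding either player's strategy changes the payoff by at most $1/(2T)$.

By the finite minimax theorem, it suffices to prove the following claim: against every finitely supported distribution of $(h,v)$, some triple has expected payoff at most $1/T+4\Gamma/\gamma$.

Let $\nu$ be the marginal law of $v$. On its support, put $h_v=\mathbb E[h\mid v]$, which belongs to $\mathcal H$ by convexity of the class. The payoff is affine in $h$, so we may replace $h$ by $h_v$. Write $\bar h=\sum_v\nu(v)h_v$.

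*Choice of scores.* Fix $x$, and define
$$q_v(y)=\frac{1+yh_v(x)}2,\qquad \bar q(y)=\sum_v\nu(v)q_v(y),\qquad a_y(v)=\frac{\nu(v)q_v(y)}{\bar q(y)}.$$
If $\bar q(y)=0$, set $a_y=w$. With the convention $0/0=0$, let
$$s^y=\frac{a_y-w}{a_y+w},\qquad D_y=\sum_v\frac{(a_y(v)-w(v))^2}{a_y(v)+w(v)}.$$
Then
$$\langle a_y+w,s^y\rangle=0,\qquad \langle a_y-w,s^y\rangle=\langle a_y+w,(s^y)^2\rangle=D_y.$$
Hence $\langle w,s^y\rangle=-D_y/2$ and $\langle a_y,s^y\rangle=D_y/2$. It follows that $s^y\in\mathcal S_w$ and
$$\big\langle a_y,\ s^y-(s^y)^2/4\big\rangle\ge D_y/4.\tag{10}$$

*Lower bound on $D_y$.* Since $(a-b)^2/(a+b)\ge(\sqrt a-\sqrt b)^2$,
$$\sum_y\bar q(y)D_y\ge\sum_{v:\nu(v)>0}\big\|\sqrt{\nu(v)}\sqrt{q_v}-\sqrt{w(v)}\sqrt{\bar q}\big\|_2^2.$$
Write the unit vectors $\sqrt{q_v}$ and $\sqrt{\bar q}$ as $(\sin\theta_v,\cos\theta_v)$ and $(\sin\bar\theta,\cos\bar\theta)$. Each summand is at least $\nu(v)\sin^2(\theta_v-\bar\theta)$, the squared distance from $\sqrt{\nu(v)}\sqrt{q_v}$ to the line spanned by $\sqrt{\bar q}$. Also,
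$$\tfrac12|h_v(x)-\bar h(x)|=|\sin^2\theta_v-\sin^2\bar\theta|=|\sin(\theta_v-\bar\theta)\sin(\theta_v+\bar\theta)|\le|\sin(\theta_v-\bar\theta)|.$$
Therefore $\sum_y\bar q(y)D_y\ge\frac14\operatorname{Var}_v h_v(x)$.

*Choice of allocation.* By (10), the expected payoff of this triple is at most
$$\bar h(x)-\mathbb E_v\min h_v-\frac\gamma{16}\operatorname{Var}_v h_v(x).$$
Average over the distribution $p$ that Definition 2 gives for the random function $h_v$. With $V=\mathbb E_p\operatorname{Var}_v h_v(x)$, the average is at most
$$\frac1T+\sqrt{\Gamma V}-\frac{\gamma V}{16}\le\frac1T+\frac{4\Gamma}\gamma.$$
Some $x$ does at least as well as the average. ∎

### A.3 Proof of Lemma 2

Define
$$X_{t,j}(v)=\frac{y_{t,j}-h_{t,j}(v)-\rho}{\gamma}-s_{t,j}(v).$$
Fix $t,j,v$, and condition on the history and on the functions of slot $t$. Put $Y=X_{t,j}(v)+\rho/\gamma$ and $s=s_{t,j}(v)$. Then $|Y|\le3$ and $Y^2\le8/\gamma^2+2s^2$. By (2),
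$$\mathbb EY\le\frac1\gamma\Big(\frac2T+\frac{4\Gamma}\gamma\Big)-\frac14\mathbb Es^2.$$
Apply $e^a\le1+a+a^2$, valid for $|a|\le1$. The terms in $\mathbb Es^2$ cancel, leaving
$$\mathbb Ee^{Y/8}\le1+\frac1{8\gamma}\Big(\frac2T+\frac{4\Gamma+1}\gamma\Big)\le e^{\rho/(8\gamma)}.$$
Thus $e^{X_{t,j}(v)/8}$ has conditional mean at most one.

Let $\mathcal I$ be a fixed family of disjoint windows. By iterated conditioning and Markov's inequality, the bound
$$\sum_{I\in\mathcal I}\sum_{t\in I}X_{t,j}(v)\le8\ell+16(|\mathcal I|-1)\ln T\tag{11}$$
fails with probability at most $e^{-\ell}T^{2-2|\mathcal I|}$. There are at most $T^2$ windows, so
$$\sum_{\mathcal I}T^{-2|\mathcal I|}\le(1+T^{-2})^{T^2}\le e.$$
Hence (11) holds for all $\mathcal I,j,v$, except with probability $e\delta/4$.

Each summand in (8) is conditionally centered and lies in an interval of length two. By the Azuma–Hoeffding inequality, (8) fails for some $I,j$ with probability at most $(M+1)T^2e^{-\ell}\le\delta/4$. The total failure probability is less than $\delta$.

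Inequality (6) is (11) for a single window and $j=0$.

For (7), fix $m$ and $v\in\mathcal V\cap\mathcal X_{B+1}$. Consider the maximal runs of slots at whose ends $b_m(v)>0$. For each run that contains an overflow, take the window $I$ from its first slot to its last overflow. These windows form a disjoint family $\mathcal I$ that covers all overflows.

During such a window, the shadow backlog moves from $0$ to $C$ and the truncation at zero is inactive. The overflow in $I$ therefore equals $\sum_{t\in I}\hat g_{t,m}(v)-C$. Since $\hat g_{t,m}(v)=g_{t,m}(v)+\gamma X_{t,m}(v)$ and $v\in\mathcal X_{B+1}$,
$$\sum_t o_{t,m}(v)\le\gamma\sum_{I\in\mathcal I}\Big(\sum_{t\in I}X_{t,m}(v)-16\ln T\Big)\le8\gamma\ell.\qquad∎$$

### A.4 Proof of Lemma 3

Drop the slot index, and let $\Psi'$ be the potential after (3). We show that $\Psi'(z)\le\Psi(w)$ for every distribution $z$.

Put $r_j=\langle w,s_j^2\rangle\in[0,1]$. Since $s_j\in\mathcal S_w$,
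$$\langle w,s_j\rangle\le-r_j/4.\tag{12}$$

*Step 1: the readings cancel.* For each $m$,
$$\begin{aligned}\varphi(Q_m'-\langle z,b_m'\rangle)-\langle z,o_m\rangle&\le\varphi(Q_m'-\langle z,\tilde b_m\rangle)\\&\le\varphi\big(Q_m-\langle z,b_m\rangle+\gamma\langle z,s_m\rangle\big).\end{aligned}\tag{13}$$
The first inequality holds because $\varphi$ is $1$-Lipschitz. For the second, if $Q_m'=0$, the middle expression is zero. Otherwise $Q_m'=Q_m+y_m-\rho$. We then use $\tilde b_m\ge b_m+y_m-\rho-\gamma s_m$ and the monotonicity of $\varphi$.

*Step 2: expansion at $w$.* Let
$$E_m=Q_m-\langle w,b_m\rangle,\qquad a_m=\langle z-w,\gamma s_m-b_m\rangle,\qquad c_m=\lambda_m\gamma r_m/4.$$
The last argument of $\varphi$ in (13) equals $E_m+a_m+\gamma\langle w,s_m\rangle$. By (12) and $\lambda_m\le1$, it is at most $E_m+a_m-c_m$. By monotonicity and smoothness, (13) is at most
$$\varphi(E_m)+\lambda_m(a_m-c_m)+\frac{a_m^2+c_m^2}L.$$
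Since $L\ge\gamma$, we have $c_m^2/L\le\gamma\lambda_m^2r_m/8$.

The entries of $\gamma s_m-b_m$ lie in an interval of length $C+2\gamma=L/\sqrt\ell$. Pinsker's inequality therefore gives $a_m^2\le\frac{L^2}{2\ell}\mathrm{KL}(z\|w)$. Hence (13) is at most
$$\varphi(E_m)+\lambda_ma_m-\frac\gamma8\lambda_m^2r_m+\frac L{2\ell}\mathrm{KL}(z\|w).\tag{14}$$

*Step 3: the entropy pays for the remaining terms.* Formula (5) gives the identity
$$\Big\langle z-w,\ S-\Lambda\sum_m\lambda_mb_m\Big\rangle-\alpha\big[\mathrm{KL}(z\|\pi)-\mathrm{KL}(w\|\pi)\big]=-\alpha\,\mathrm{KL}(z\|w).$$
Set
$$\kappa=1+\Lambda M,\qquad \sigma=s_0+\Lambda\sum_m\lambda_ms_m,\qquad R=r_0+\Lambda\sum_m\lambda_m^2r_m.$$
Combine the identity with (14), with (12) for $j=0$, and with the definition of $\alpha$. This gives
$$\Psi'(z)-\Psi(w)\le\gamma\Big[\langle z-w,\sigma\rangle-8\kappa\,\mathrm{KL}(z\|w)-\frac R8\Big].\tag{15}$$
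We have $|\sigma|\le\kappa$, and Cauchy–Schwarz gives $\langle w,\sigma^2\rangle\le\kappa R$. By the variational formula for relative entropy and $e^a\le1+a+a^2$,
$$\langle z-w,\sigma\rangle-8\kappa\,\mathrm{KL}(z\|w)\le8\kappa\ln\langle w,e^{\sigma/(8\kappa)}\rangle-\langle w,\sigma\rangle\le\frac{\langle w,\sigma^2\rangle}{8\kappa}\le\frac R8.$$
So the right side of (15) is nonpositive. ∎

### A.5 Proof of Theorem 1

Work on the event of Lemma 2. Fix $u\in\mathcal X_B$, and choose $v\in\mathcal V$ with $\|u-v\|_1\le1/T$. Then $v\in\mathcal X_{B+1}$, and the total losses of $u$ and $v$ differ by at most one. We use throughout that
$$1\le\gamma\ell,\qquad \rho T\le7\gamma\ell,\qquad \sqrt{2T\ell}\le2\gamma\ell.$$

*The key inequality.* At the start of an epoch, $Q=0$, $S=0$ and $b\ge0$, so $\max\Psi\le0$. By Lemma 3, this still holds at the end of the epoch, before the reset. Evaluate $\Psi$ at the point mass on $v$, and use $\ln K\le\ell$:
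$$S(v)+\Lambda\Big(\|Q\|_1-MC-\frac{ML}2\Big)\le\alpha\ell=8\gamma\ell(1+\Lambda M)+\frac{\Lambda ML}2.$$
If the epoch is the window $I$, then (6) and (7) give
$$S(v)\ge\sum_{t\in I}\big(y_{t,0}-f_t(v)-\rho\big)-8\gamma\ell(1+\Lambda M).$$
Since $C\le L$, these two bounds yield
$$\sum_{t\in I}\big(y_{t,0}-f_t(v)-\rho\big)\le16\gamma\ell+\Lambda\big(MW-\|Q\|_1\big).$$
Finally, $16\gamma\ell=\Lambda_1MW\le\Lambda MW$, which proves (9).

*Efficiency loss.* Suppose there are $J$ nonempty epochs, with scales $\Lambda_i=2^{i-1}\Lambda_1$. Each epoch $i<J$ ends with $\|Q\|_1\ge4MW$. Summing (9) gives
$$\sum_{t=1}^T\big(y_{t,0}-f_t(v)-\rho\big)\le2MW\Big(\Lambda_J-\sum_{i<J}\Lambda_i\Big)=2MW\Lambda_1=32\gamma\ell.$$
By (8),
$$Reg_T(u)\le32\gamma\ell+\rho T+\sqrt{2T\ell}+1\le42\gamma\ell.$$

*Number of epochs.* The left side of (9) is always at least $-2T-\rho T$. If $J\ge2$, apply (9) to epoch $J-1$:
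$$2^J\cdot8\gamma\ell=2MW\Lambda_{J-1}\le2T+7\gamma\ell.$$
Hence $J\le\log_2T$. This also holds when $J=1$.

*Minimum guarantee violation.* Each queue grows by at most one per slot, so $\|Q\|_1\le4MW+M\le5MW$ at all times. Moreover, $Q_m$ is the largest suffix sum of $y_{t,m}-\rho$ within the current epoch, with the empty suffix included.

Fix $t$ and, for each $m$, a window ending at $t$. Split these windows at the epoch boundaries. On each piece, the sum of $y_{k,m}-\rho$ is at most the value of $Q_m$ at the end of that epoch, or at time $t$ for the last piece. Summing over $m$ and using (8),
$$Vio_T\le5MWJ+M\rho T+M\sqrt{2T\ell}\le6MW\log_2T.$$
The rates for $\mathcal H_{\rm cvx}$ follow from Proposition 1(a), from $\ell=\tilde O(N)$, and from
$$W=O\big(\sqrt{\Gamma T}(\sqrt\ell+\ln T)+B\sqrt\ell\big).\qquad∎$$

## APPENDIX B: PROOF OF THEOREM 2

**(a)** We adapt the standard bandit argument [21]. Put $\eta=\frac14\min\{1,\sqrt{N/T}\}$. In instance $i$, the losses and their readings are zero, and every constraint is $\eta(1-x_i)$. In each slot, one sign with this mean is reported for all constraints. The $i$-th vertex belongs to $\mathcal X_0$.

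Let $\mathbb P_i$ be the law of play in instance $i$. Let $\mathbb P_0$ be the law when every such sign has mean $\eta$. Choose $i$ with $\mathbb E_0\sum_tx_{t,i}\le T/N$.

The relative entropy between signs of means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2\eta^2T/N$. By Pinsker's inequality, the total variation distance is at most $1/4$. Thus $\mathbb E_i\sum_tx_{t,i}\le3T/4$, and $\mathbb E_iVio_T\ge M\eta T/4$.

Using the same function as the loss, with zero constraints, proves the regret claim.

**(b)** Let $d$ be the largest power of four with $2d\le N$, so that $d\ge N/8$. Put
$$k=\lfloor T/(2d)\rfloor,\qquad \theta=\frac{B\sqrt d}{2k}.$$
Since $k\ge T/(2N)\ge B\sqrt N/2$, we have $\theta\le1$.

Let $H$ be a $d\times d$ Hadamard matrix with rows $H_i$, and set $a_i=(H_i,-H_i,0)\in\mathbb R^N$. The map $x\mapsto(\langle a_i,x\rangle)_{i\le d}$ sends $\mathcal X$ onto the image of the unit $\ell_1$ ball under $H$. This image contains the Euclidean unit ball, because $\|H^{-1}\xi\|_1\le\|\xi\|_2$.

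*The random instance.* Let $p_0=1/2$. Let $p_1,\dots,p_d$ be a symmetric random walk with steps $\pm1/(4\sqrt d)$, absorbed at $0$ and $1$. Use $2d$ blocks of $k$ slots, with all $M$ constraints equal to $g_t$:

- In block $2i-1$, set $g_t(x)=\theta\langle a_i,x\rangle$ and $f_t=-p_{i-1}g_t$.
- In block $2i$, set $g_t(x)=-\theta\langle a_i,x\rangle$ and $f_t=-p_ig_t$.

In any remaining slots, all functions are zero.

*The benchmark.* Choose $u\in\mathcal X$ with $\langle a_i,u\rangle=d^{-1/2}\mathbf 1\{p_i<p_{i-1}\}$ for all $i$. Its cumulative constraint value stays in $[0,B/2]$, so $u\in\mathcal X_B$. Its total loss is $-\frac B2\sum_i[p_{i-1}-p_i]^+$.

By Kolmogorov's inequality, the walk is absorbed within $d$ steps with probability at most $1/4$. Hence the expected loss of $u$ is at most
$$-\frac B2\cdot d\cdot\frac34\cdot\frac1{8\sqrt d}=-\frac{3B\sqrt d}{64}\le-\frac{B\sqrt N}{64}.$$

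*The policy.* Let $Z_t=\sum_{s\le t}g_s(x_s)$. Let $P_t$ be the value of the walk used in slot $t$, with $P_0=p_0$ and with $P_t=p_d$ after the last block. Summation by parts gives
$$\sum_tf_t(x_t)=-P_TZ_T+\sum_tZ_{t-1}(P_t-P_{t-1}).$$
The last sum is a martingale transform and has mean zero. Since $0\le P_T\le1$, the policy's expected loss is at least $-\mathbb E[Z_T]^+\ge-\mathbb E\,Vio_T/M$.

Subtracting the benchmark's loss proves the claim on average over the walk. It therefore holds for some realization of the walk. ∎
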